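\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Borel extensions of compatible preference relations and their analytical representation by corteges of continuous linear functions}
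\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compatible partial preference on a real vector space can always be extended to a compatible weak preference and represented by step-linear functions, but the linear functions involved come from Zorn's lemma. We ask when, on a Fr\'echet space, they can be chosen continuous, and whether anything is gained by admitting arbitrary Borel weak preferences instead. An extension given by continuous linear functions exists if and only if no series of positive vectors has sum zero. Otherwise there is no universally measurable weak extension, compatible or not. A representation exists if and only if the positive cone contains the quasi-relative interior of the closure of each of its convex subsets. Our main result is a linearization theorem: for an arbitrary Borel weak preference on a separable Fr\'echet space, the directions which are improving at almost every point are described by countably many corteges of continuous linear functions. Hence a compatible preference which is the intersection of countably many Borel weak preferences is represented by countably many such corteges. On a separable Banach space, a Borel lexicographic utility for a compatible preference can be replaced by a continuous linear one of the same ordinal length. Finally, the possibility of replacing Borel extensions by compatible Borel extensions characterizes local convexity among separable complete metrizable vector spaces.
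\end{abstract}

\section{Introduction}

Preferences which are compatible with the operations of a vector space occur in vector optimization and, through the independence axiom, in decision theory. Without continuity assumptions their natural numerical description is lexicographic. This goes back to Hausner and Wendel \cite{HW} and to Klee \cite{Klee56}; the finite-dimensional theory is due to Mart\'{\i}nez-Legaz and Singer \cite{MLS}. For arbitrary real vector spaces, Gorokhovik \cite{Gor} showed that a compatible weak preference is given by the sign of a step-linear function, that is, by the first nonzero value in a linearly ordered family (a cortege) of linear functions. He also obtained counterparts of the theorems of Szpilrajn and of Dushnik and Miller, which represent any compatible partial preference by a family of step-linear functions. For later developments of the algebraic theory see \cite{Gor24,Scott}.

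In finite dimensions each of these step-linear functions is described by a matrix. In infinite dimensions they are produced by Zorn's lemma, and their members may be discontinuous even if the given preference is explicit. This suggests two questions. When can the corteges be formed from continuous linear functions? If they cannot, is it still possible to extend or represent the preference by Borel weak preferences which are not compatible?

Several earlier results bear on these questions. Following Aumann \cite{Aumann}, Kannai \cite{Kannai} studied the existence of one linear utility. On a separable normed space, a continuous one exists when the positive cone $P$ is disjoint from $-\cl P$ (see also \cite{Klee55}). Russell \cite{Russell} obtained well-ordered lexicographic representations of complete preferences over lotteries from a countable form of the independence axiom. Hara, Ok and Riella \cite{HOR} use continuous utilities under ordinary independence, but with aggregation rules that do not require a first nonzero value. The largest subrelation of a preference that satisfies independence was described by linear functions in \cite{GMM,CDO}, under continuity assumptions on the preference. In descriptive set theory, Harrington, Marker and Shelah \cite{HMS} embedded Borel total preorders into lexicographic powers, Kanovei \cite{Kanovei} found the obstruction to Borel linear extensions of Borel orders, and Raghavan and Xiao \cite{RX} studied a Borel version of order dimension. These general theorems say nothing about compatibility of the resulting orders. Nonconstructivity of extensions of particular orders on utility streams was established by Zame \cite{Zame} and Lauwers \cite{Lauwers}; see \cite{FS} for recent work on the amount of choice needed for such extensions.

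Our aim is to answer both questions. We impose no continuity, completeness or countable independence assumption on the given preference. The answer to the second question is that, for single extensions and for countable representations, giving up compatibility gains nothing.

We now describe the contents. Section 2 fixes the terminology and gives the first properties of corteges of continuous functions.

Section 3 treats extensions. On a Fr\'echet space the only obstruction is a strictly increasing sequence that converges to its own starting point. Such a sequence excludes every universally measurable weak extension (Theorem \ref{th:ext}).

In Section 4 we compute the intersection of all extensions given by continuous corteges, in terms of quasi-relative interiors (Theorem \ref{th:hull}).

Section 5 contains the main result, Theorem \ref{th:lin}. It starts from an arbitrary Borel weak preference, unrelated to the linear structure, and produces countably many continuous corteges which describe its improving directions.

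In Section 6 we deduce that countable Borel representations can be made linear (Theorem \ref{th:count}). We also show that on separable Banach spaces Borel lexicographic utilities can be made linear with no increase in length (Theorem \ref{th:length}).

Section 7 shows that local convexity is necessary (Theorem \ref{th:lc}).

\section{Preliminaries}

\subsection{Preference relations and step-linear functions}

We use the terminology of \cite{Gor}. A \emph{partial preference} is an asymmetric transitive relation $\prec$. It is a \emph{weak preference} if the relation ``not $z\prec y$'' is transitive. In that case this relation is a total preorder, written $y\precsim z$. A preference $\prec'$ \emph{extends} $\prec$ if $y\prec z$ implies $y\prec' z$.

Let $Y$ be a real vector space. A cone is a set closed under multiplication by positive reals. A convex cone is \emph{asymmetric} if it does not contain $0$. The \emph{compatible} partial preferences are the relations
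$$y\prec z\iff z-y\in P_\prec,$$
where the \emph{positive cone} $P_\prec$ is convex and asymmetric. The compatible preferences which we extend or represent are assumed nonempty. Put
$$L_\prec:=\{h\in Y\mid P_\prec+\R h\subset P_\prec\}.$$
A compatible preference is weak exactly when $Y=P_\prec\cup L_\prec\cup(-P_\prec)$. A compatible extension $\prec'$ of $\prec$ is \emph{regular} if $L_\prec\subset L_{\prec'}$. A positive vector $z$ \emph{majorizes} a positive vector $y$ if $\mu y\prec z$ for some $\mu>0$. The classes of mutual majorization are the \emph{open components} of $P_\prec$, and they are ordered by majorization.

A \emph{cortege} is a linearly ordered family $\mathcal F$ of linear functions with two properties. First, for every $y$ which is not annihilated by all of $\mathcal F$ there is a least $\phi_y\in\mathcal F$ with $\phi_y(y)\ne0$. Second, every member of $\mathcal F$ equals $\phi_y$ for some $y$. The associated \emph{step-linear function} is $u(y):=\phi_y(y)$, with $u(y):=0$ on the common kernel. The empty cortege is allowed. By \cite[Theorem 5.5]{Gor}, the sets $\{u>0\}$ and $\{u=0\}$ are $P_\prec$ and $L_\prec$ for a compatible weak preference $\prec$. A nonempty family $\cU$ of step-linear functions \emph{represents} a compatible partial preference $\prec$ if
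\begin{equation}\label{e:rep}
P_\prec=\bigcap_{u\in\cU}\{u>0\}\qquad\text{and}\qquad L_\prec=\bigcap_{u\in\cU}\{u=0\}.
\end{equation}
Such a family always exists \cite[Theorem 6.4]{Gor}.

\subsection{Topological notions}

An \emph{F-space} is a complete metrizable topological vector space. Its topology is given by a complete metric $\|y-z\|$, where $\|\cdot\|$ is subadditive and $\|ty\|\le\|y\|$ for $|t|\le1$. A \emph{Fr\'echet space} is a locally convex F-space.

A preference is \emph{Borel} if it is a Borel subset of $Y\times Y$. It is \emph{universally measurable} if it is measurable for the completion of every Radon probability measure on $Y\times Y$. For an ordinal $\alpha$, the space $\R^\alpha$ is ordered lexicographically, by the first coordinate in which two elements differ.

We use three standard facts on separable F-spaces \cite[Sections 8 and 9]{Kechris}. A real function with the Baire property has a continuous restriction to some comeager set. A nonmeager set $A$ with the Baire property is comeager in some nonempty open set $V$. For such $A$, the set $A+A$ contains the open set $V+V$ (Pettis' lemma).

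Two deeper results will be quoted.

\begin{theorem}[Harrington, Marker and Shelah \cite{HMS}]\label{th:HMS}
For every Borel total preorder $\precsim$ on a Polish space $X$ there are a countable ordinal $\alpha$ and a Borel map $v:X\to\{0,1\}^\alpha$ such that $y\precsim z$ if and only if $v(y)\le v(z)$ lexicographically.
\end{theorem}

\begin{theorem}[Kalton \cite{Kalton}]\label{th:Kalton}
If every continuous linear function on a closed subspace of an F-space $Y$ has a continuous linear extension to $Y$, then $Y$ is locally convex.
\end{theorem}

\subsection{Continuous corteges}

We call a cortege \emph{continuous} if all its members are continuous. The set of step-linear functions generated by continuous corteges on $Y$ is denoted by $\cS(Y)$. These functions are usually not continuous themselves.

Let $\Phi=(\phi_\xi)_{\xi<\alpha}$ be a transfinite sequence of continuous linear functions. Let $u_\Phi(y)$ be the first nonzero number among the $\phi_\xi(y)$, or $0$ if there is none. Deleting the terms which never supply this first number leaves a cortege, so $u_\Phi\in\cS(Y)$.

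\begin{proposition}\label{pr:wo}
Every continuous cortege on an F-space $Y$ is well ordered. Thus every $u\in\cS(Y)$ has the form $u_\Phi$. The set $\{u>0\}$ is both $F_\sigma$ and $G_\delta$.
\end{proposition}

\begin{proof}
Suppose that the cortege has members $\psi_1,\psi_2,\dots$ such that $\psi_{n+1}$ strictly precedes $\psi_n$ for all $n$. Let $Z$ be the common kernel of the members that precede every $\psi_n$. It is a closed subspace. By the second property of a cortege, no $\psi_n$ vanishes on $Z$. Baire's theorem gives $y\in Z$ with $\psi_n(y)\neq0$ for all $n$. Then $\phi_y$ precedes every $\psi_n$, so $\phi_y(y)=0$, a contradiction.

Now let $u=u_\Phi$ and $Y_\xi:=\bigcap_{\eta<\xi}\ker\phi_\eta$. The set $\{u>0\}$ is the union of the closed sets
$$A_{\xi,k}:=\{y\in Y_\xi\mid \phi_\xi(y)\ge0,\ \dist(y,Y_{\xi+1})\ge1/k\}.$$
For fixed $k$, points of different sets $A_{\xi,k}$ are at distance at least $1/k$. Hence $\bigcup_\xi A_{\xi,k}$ is closed, and $\{u>0\}$ is $F_\sigma$. So is its complement $\{u<0\}\cup Y_\alpha$.
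\end{proof}

The next lemma lets us disregard the second equality in \eqref{e:rep}.

\begin{lemma}\label{l:trunc}
Let $\prec$ be a compatible partial preference on an F-space $Y$. If $u_\Phi>0$ on $P_\prec$, then $\Phi$ has an initial segment $\Phi'$ such that $u_{\Phi'}>0$ on $P_\prec$ and $u_{\Phi'}=0$ on $L_\prec$. If a family $\cU\subset\cS(Y)$ satisfies the first equality in \eqref{e:rep}, then the family of these truncations represents $\prec$.
\end{lemma}

\begin{proof}
If all $\phi_\xi$ vanish on $L_\prec$, take $\Phi'=\Phi$. Otherwise let $\gamma$ be least with $\phi_\gamma(h)\ne0$ for some $h\in L_\prec$, and put $\Phi':=(\phi_\xi)_{\xi<\gamma}$. If $\Phi'$ annihilated some $p\in P_\prec$, then $u_\Phi(p+th)<0$ for a suitable real $t$, although $p+th\in P_\prec$. This proves the first claim.

Since $P_\prec\subset\{u_{\Phi'}>0\}\subset\{u_\Phi>0\}$, truncation preserves the first equality in \eqref{e:rep}. If all the truncations vanish at $h$, they are all positive on $P_\prec+\R h$. Hence $h\in L_\prec$.
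\end{proof}

We also need some standard properties of closed cones.

\begin{lemma}\label{l:closed}
Let $M$ be a nonempty closed convex cone in an F-space $Y$.

a$)$ If $Y$ is locally convex, then $M=\{y\mid\psi(y)\ge0\text{ for all }\psi\in\Psi\}$ for a nonempty set $\Psi$ of continuous linear functions. Their common kernel is $M\cap(-M)$. If $Y$ is also separable, $\Psi$ can be taken countable.

b$)$ If $Y$ is separable, there is a continuous $w:Y\to\R$ such that $w(x)\le w(x+d)$ for all $x\in Y$ and $d\in M$, with strict inequality when $-d\notin M$. If $Y$ is a separable Banach space, $w$ can be taken linear.
\end{lemma}

\begin{proof}
Assertion a) follows from the Hahn--Banach theorem and, in the separable case, the Lindel\"of property of $Y\setminus M$.

For b), take a dense sequence $(a_n)$ and put
$$w_n(x):=\min\{1,\dist(x,a_n-M)\},\qquad w:=\sum_n2^{-n}w_n.$$
For $d\in M$, the inclusion $M+d\subset M$ gives $w_n(x)\le w_n(x+d)$. If $-d\notin M$, then $\delta:=\min\{1,\dist(d,-M)\}>0$, and $w_n(x)<\delta/2<w_n(x+d)$ whenever $\|x-a_n\|<\delta/2$. In a Banach space take instead $w:=\sum_n2^{-n}\psi_n/(1+\|\psi_n\|)$, where $(\psi_n)$ enumerates $\Psi$.
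\end{proof}

\section{Extension of compatible partial preferences by Borel weak preferences}

\begin{definition}
A \emph{returning sequence} for a compatible partial preference $\prec$ is a sequence $(y_n)$ such that
$$0\prec y_1\prec y_2\prec\cdots\qquad\text{and}\qquad y_n\to0.$$
Equivalently, it is the sequence of partial sums of a series of positive vectors with sum zero.
\end{definition}

For an asymmetric convex cone $P$ we define the \emph{derived cones}
$$P^0:=P,\qquad P^{\xi+1}:=P^\xi\cap(-\cl P^\xi),\qquad P^\lambda:=\bigcap_{\xi<\lambda}P^\xi\quad\text{for limit }\lambda.$$
These convex cones decrease, so they stabilize at a cone $P^\infty$, possibly empty. Every $p\in P\setminus P^\infty$ lies in $P^\xi\setminus P^{\xi+1}$ for a unique $\xi$, and then
\begin{equation}\label{e:level}
\pm p\in\cl P^\eta\ \text{ for }\eta<\xi,\qquad p\in\cl P^\xi,\qquad -p\notin\cl P^\xi.
\end{equation}
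The construction is a transfinite analogue of the facial reduction of Borwein and Wolkowicz \cite{BW}.

\begin{lemma}\label{l:alt}
Let $P$ be a nonempty asymmetric convex cone in a Fr\'echet space $Y$. If $P^\infty=\varnothing$, then some $u\in\cS(Y)$ is positive on $P$. If $P^\infty\neq\varnothing$, then $\cl P^\infty$ is a vector subspace.
\end{lemma}

\begin{proof}
Let $P^\infty=\varnothing$. For each $\xi$ with $P^\xi\ne\varnothing$, well order a set $\Psi_\xi$ which describes $\cl P^\xi$ as in Lemma \ref{l:closed}\,a). Concatenate these blocks into a sequence $\Phi$. Let $p\in P^\xi\setminus P^{\xi+1}$. By \eqref{e:level}, the blocks before $\Psi_\xi$ vanish at $p$, while the members of $\Psi_\xi$ are nonnegative at $p$ and do not all vanish there. Thus $u_\Phi(p)>0$.

If $P^\infty\ne\varnothing$, then $P^\infty\subset-\cl P^\infty$. So the closed convex cone $\cl P^\infty$ is symmetric, and hence is a subspace.
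\end{proof}

The next proof adapts the classical zero--one law argument for nonmeasurability (cf.\ \cite{Zame}). The returning sequence is used to construct a measure to which the argument applies.

\begin{proposition}\label{pr:gauss}
If a compatible partial preference $\prec$ on an F-space has a returning sequence, then no universally measurable weak preference extends $\prec$.
\end{proposition}

\begin{proof}
Suppose that $\prec'$ is such an extension. Passing to a subsequence, we may assume that the returning sequence satisfies $\|n^2y_n\|\le2^{-n}$. Give $\R^\N$ the product of standard Gaussian measures. The set $\Omega$ of those $g$ with $|g_n|\le n$ for all large $n$ has measure one. The formula
$$Tg:=\sum_{n\ge1}ng_ny_n$$
defines a Borel map from $\Omega$ into a closed separable subspace of $Y$. The image of the product measure under $T\times T$ is therefore Radon, and the event
$$B:=\{(g,h)\in\Omega\times\Omega\mid Tg\precsim' Th\}$$
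is measurable.

Fix $t>0$ and put $B_n:=\{Tg+ty_n\precsim' Th\}$. This event is obtained from $B$ by shifting the coordinate $g_n$ by $t/n$. Such a shift preserves null sets and changes probabilities by at most $t/n$. Thus $\Pr B_n\to\Pr B$. Since $0\prec ty_1\prec ty_2\prec\cdots$, we also have $B\supset B_1\supset B_2\supset\cdots$. Consequently every $B_n$ coincides with $B$ up to a null set. The same argument applies to the increasing events $\{Tg\precsim' Th+ty_n\}$.

Thus $B$ is invariant, up to null sets, under every positive shift of any one coordinate of $(g,h)$. By Fubini's theorem, its indicator is almost surely unchanged by integrating out one coordinate, and hence by integrating out finitely many. So $B$ is independent of every finite set of coordinates, and $\Pr B\in\{0,1\}$. Totality of $\precsim'$ and symmetry give $\Pr B\ge1/2$. Therefore $\Pr B=1$.

Taking $t=1$, we obtain $Tg+y_1\precsim' Th\precsim' Tg$ almost surely. This contradicts $Tg\prec' Tg+y_1$.
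\end{proof}

\begin{theorem}\label{th:ext}
For a compatible partial preference $\prec$ on a Fr\'echet space $Y$ the following statements are equivalent:
\begin{itemize}
\item[(i)] $\prec$ has no returning sequence;
\item[(ii)] $P_\prec^\infty=\varnothing$;
\item[(iii)] some $u\in\cS(Y)$ is positive on $P_\prec$ and vanishes on $L_\prec$;
\item[(iv)] $\prec$ has a regular extension to a Borel compatible weak preference;
\item[(v)] $\prec$ has an extension to a universally measurable weak preference, not necessarily compatible.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (ii) fails. By Lemma \ref{l:alt}, $P^\infty_\prec$ is dense in a subspace $Z$. Put $y_0:=0$. Given $y_n\in Z$, choose $p\in P^\infty_\prec$ with $\|y_n+p\|<2^{-n}$ and put $y_{n+1}:=y_n+p$. This gives a returning sequence. Hence (i) implies (ii).

The implication (ii)$\Rightarrow$(iii) follows from Lemmas \ref{l:alt} and \ref{l:trunc}, and (iii)$\Rightarrow$(iv) from Proposition \ref{pr:wo}. The implication (iv)$\Rightarrow$(v) is trivial, and (v)$\Rightarrow$(i) is Proposition \ref{pr:gauss}.
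\end{proof}

Neither separability of $Y$ nor measurability of $\prec$ is assumed here. For weak preferences the theorem gives the following description. It is close to Russell's theorem \cite{Russell}, and its Borel case can also be obtained by iterating Pettis' lemma.

\begin{corollary}\label{cor:weak}
A compatible weak preference on a Fr\'echet space $Y$ is universally measurable if and only if it is represented by a single $u\in\cS(Y)$. In that case its positive cone is both $F_\sigma$ and $G_\delta$, and every nonempty family of its open components has a greatest element.
\end{corollary}

\begin{proof}
Since $Y=P_\prec\cup L_\prec\cup(-P_\prec)$, a function as in Theorem \ref{th:ext}\,(iii) represents $\prec$. Together with Proposition \ref{pr:wo}, this proves all but the last claim. Let $(\phi_\xi)$ be the well-ordered cortege. A positive vector $z$ majorizes a positive vector $y$ exactly when $\phi_z$ precedes or equals $\phi_y$. So the chain of open components is anti-isomorphic to an ordinal.
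\end{proof}

\begin{example}
Let $Y$ be $c_0$, $\R^\N$ or $\ell^p$ with $1<p\le\infty$. Suppose that every finitely supported vector with positive sum is positive, as for the overtaking criterion. Let $y_n$ have its first $2^n$ coordinates equal to $n2^{-n}$ and the others zero. Then $(y_n)$ is a returning sequence. We recover an impossibility statement of the kind proved in \cite{Zame}.
\end{example}

\begin{example}
Let $Y$ be the Hilbert space with an orthonormal basis $(e_s)$ indexed by the nonempty finite sequences of natural numbers. Put $y_s:=2^{-|s|}e_s$ and $y_\varnothing:=0$. For a tree $T\neq\{\varnothing\}$ on $\N$, let $P_T$ be the convex cone generated by the linearly independent vectors $y_s-y_{s^-}$. Here $s$ runs over the nonempty nodes of $T$, and $s^-$ is the parent of $s$.

An infinite branch of $T$ yields a returning sequence. If there is no infinite branch, $T$ can be well ordered so that each node precedes its parent. The coordinate functions, taken in this order, generate a step-linear function which is positive on $P_T$. So $P_T$ has a Borel weak extension exactly when $T$ is well founded. Since the well-founded trees do not form a Borel set, condition (i) cannot be replaced by a Borel condition on a sequence of generators.
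\end{example}

\section{Analytical representation by families of continuous corteges}

The \emph{quasi-relative interior} $\qri C$ of a convex set $C$, introduced by Borwein and Lewis \cite{BL}, consists of those $d\in C$ for which the closed cone generated by $C-d$ is a subspace. For a convex cone $P$ put
$$\widehat P:=\bigcup\{\qri(\cl D)\mid D\text{ is a nonempty convex subset of }P\}.$$
Singletons show that $P\subset\widehat P$. In finite dimensions equality always holds, because $\qri(\cl D)$ is then the relative interior of $D$.

\begin{theorem}\label{th:hull}
Let $\prec$ be a compatible partial preference on a Fr\'echet space $Y$, and let $P:=P_\prec$. If $\prec$ has no returning sequence, then
\begin{equation}\label{e:hull}
\widehat P=\{d\in Y\mid u(d)>0\text{ for every }u\in\cS(Y)\text{ which is positive on }P\}.
\end{equation}
In general, $\prec$ is represented by a subfamily of $\cS(Y)$ if and only if $\widehat P=P$.
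\end{theorem}

\begin{proof}
Let $u_\Phi>0$ on $P$, and let $d\in\qri(\cl D)$ with $D\subset P$. Let $\phi_\gamma$ be the first term of $\Phi$ which does not vanish on $D$. The earlier terms vanish at $d$, and $\phi_\gamma\ge0$ on $\cl D$. If $\phi_\gamma(d)=0$, then $\phi_\gamma$ is nonnegative on the closed cone generated by $\cl D-d$. This cone is a subspace, so $\phi_\gamma$ vanishes on $D$, a contradiction. Hence $u_\Phi(d)>0$.

Conversely, let $d\notin\widehat P$. Then $d\notin P$, so the convex cone
$$Q:=\{\lambda(p-d)\mid p\in P,\ \lambda>0\}=\{p-\lambda d\mid p\in P,\ \lambda>0\}$$
is asymmetric. Suppose that $Q^\infty\ne\varnothing$. Then $Z:=\cl Q^\infty$ is a subspace. The convex set $D:=P\cap(d+Q^\infty)$ is nonempty, and $D-d$ generates the cone $Q^\infty$. If $d\notin\cl D$, some continuous linear function would be positive on $D-d$, and so nonnegative and nonzero on $Z$. This is impossible. Thus $d\in\qri(\cl D)$, contrary to the choice of $d$.

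Therefore $Q^\infty=\varnothing$, and Lemma \ref{l:alt} gives $\Phi$ with $u_\Phi>0$ on $Q$. We need a function in $\cS(Y)$ which is positive on $P$ and nonpositive at $d$. If $u_\Phi(d)=0$, then $u_\Phi$ will do. Otherwise let $\phi_\gamma$ be the first term with $\phi_\gamma(d)\ne0$. For every $p\in P$, the first nonzero number among the $\phi_\xi(p)$, $\xi<\gamma$, is positive if it exists. If all these numbers vanish, then
\begin{equation}\label{e:lambda}
\phi_\gamma(p)\ge\lambda\phi_\gamma(d)\quad\text{for all }\lambda>0.
\end{equation}
When $\phi_\gamma(d)>0$, \eqref{e:lambda} is impossible, and we use the sequence $(\phi_\xi)_{\xi<\gamma}$. When $\phi_\gamma(d)<0$, \eqref{e:lambda} gives $\phi_\gamma(p)\ge0$. We then use $(\phi_\xi)_{\xi\le\gamma}$ followed by the cortege from Theorem \ref{th:ext}\,(iii). This proves \eqref{e:hull}.

If a subfamily of $\cS(Y)$ represents $\prec$, the first paragraph gives $\widehat P\subset P$. Conversely, let $\widehat P=P$. Then $P^\infty=\varnothing$, since otherwise $0\in\qri(\cl P^\infty)\subset P$. The representation now follows from Theorem \ref{th:ext}, \eqref{e:hull} and Lemma \ref{l:trunc}.
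\end{proof}

By Corollary \ref{cor:weak}, the same condition characterizes the intersections of Borel compatible weak preferences.

\begin{example}\label{ex:div}
In $\ell^2$ let $P:=\{y\mid y\ge0,\ \sum_n y_n=\infty\}$. The continuous function $\psi(y):=\sum_n2^{-n}y_n$ is positive on $P$, so the corresponding preference has a Borel compatible weak extension. However, $\cl P$ is the whole nonnegative cone, and $(2^{-n})$ belongs to $\qri(\cl P)\setminus P$. No family of continuous corteges represents this preference.
\end{example}

\section{Improving directions of Borel weak preferences}

In this section $Y$ is a separable Fr\'echet space, and $\cB$ is a countable base consisting of nonempty open convex sets. The words \emph{almost all} mean ``all outside a meager set''.

\begin{definition}
Let $\prec'$ be a weak preference on $Y$, not necessarily compatible. A vector $d$ is an \emph{improving direction} if, for each $t>0$, we have $x\prec' x+td$ for almost all $x$. It is a \emph{weakly improving direction} if the same holds with $\precsim'$. The sets of these directions are denoted by $I_>(\prec')$ and $I_\ge(\prec')$.
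\end{definition}

We shall describe these sets by localizing them. For a preorder $R$ on $Y$, a nonempty open convex set $U$ and a vector $a$, put
$$N(U,a):=\{x\in U\cap(U-a)\mid (x,x+a)\notin R\}.$$
Then define
$$K(R,U):=\{d\in Y\mid N(U,td)\text{ is meager for every }t>0\}.$$
This set grows when $U$ shrinks. Both $d$ and $-d$ belong to it exactly when, for each $t>0$, the points $x$ and $x+td$ are $R$-equivalent for almost all $x\in U\cap(U-td)$.

\begin{lemma}\label{l:local}
a$)$ $K(R,U)$ is a convex cone containing $0$.

b$)$ If $d\in K(R,V)$ for every $V\in\cB$ contained in $U$, then $d\in K(R,U)$.

c$)$ If $R=\{(y,z)\mid f(y)\le f(z)\}$, where $f:Y\to\R$ has the Baire property, then $K(R,U)$ is closed.
\end{lemma}

\begin{proof}
a) Only closure under addition needs proof. Let $d,e\in K(R,U)$ and $t>0$. The set
$$N:=\Q td+\Q te+\bigcup_{m\ge1}\bigl(N(U,td/m)\cup N(U,te/m)\bigr)$$
is meager. Let $x\notin N$, and let both $x$ and $x+t(d+e)$ lie in $U$. The segment joining them is a compact subset of $U$. Hence, for large $m$, the path from $x$ to $x+t(d+e)$ with alternating steps $td/m$ and $te/m$ has all its vertices in $U$. Since $x\notin N$, each pair of consecutive vertices belongs to $R$. Transitivity gives $(x,x+t(d+e))\in R$.

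b) Fix $t>0$. Let $N$ be the union of the sets $\Q td+N(V,td/m)$ over all $m\ge1$ and all $V\in\cB$ with $V\subset U$. It is meager. Let $x\in U\cap(U-td)$ and $x\notin N$. For large $m$, any two consecutive points among $x+jtd/m$, $0\le j\le m$, lie in one such $V$, by compactness of the segment. Again transitivity applies.

c) Let $f$ have a continuous restriction to a comeager set $C$. Let $d_n\in K(R,U)$, $d_n\to d$ and $t>0$. Almost every $x\in U\cap(U-td)$ satisfies $x+td\in C$ and, for all $n$, $x+td_n\in C$ and $x\notin N(U,td_n)$. For such $x$ and large $n$ we have $x+td_n\in U$, so $f(x)\le f(x+td_n)$. Passing to the limit gives $f(x)\le f(x+td)$.
\end{proof}

Now fix a countable ordinal $\alpha$ and a map $v=(v_\xi)_{\xi<\alpha}:Y\to\R^\alpha$ whose coordinates have the Baire property. Define a weak preference by $y\prec'z\iff v(y)<v(z)$. For $\beta\le\alpha$ write $v^\beta:=(v_\xi)_{\xi<\beta}$.

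Let $K_\beta(U)$ be the cone $K(R,U)$ for the lexicographic preorder $v^\beta(y)\le v^\beta(z)$. Thus $K_\alpha(Y)=I_\ge(\prec')$. Let $M_\xi(U)$ be the cone $K(R,U)$ for the preorder $v_\xi(y)\le v_\xi(z)$. It is closed by Lemma \ref{l:local}. Finally, put
$$Z_\beta(U):=\bigcap_{\xi<\beta}\bigl(M_\xi(U)\cap(-M_\xi(U))\bigr),\qquad Z_0(U):=Y.$$
Since $\beta$ is countable, $d\in Z_\beta(U)$ means that, for each $t>0$, the equality $v^\beta(x)=v^\beta(x+td)$ holds for almost all $x\in U\cap(U-td)$. The definition of the lexicographic order therefore gives
\begin{equation}\label{e:step}
K_\alpha(Y)\cap Z_\xi(U)\subset M_\xi(U)\quad\text{for all }\xi<\alpha.
\end{equation}

We shall see that these local conditions determine $K_\alpha(Y)$. The reason is that a tie between two distant points extends to the whole tube joining them.

\begin{lemma}\label{l:tube}
Let $\beta\le\alpha$, $d\in K_\beta(Y)$, $t>0$ and $V\in\cB$. If $v^\beta(x)=v^\beta(x+td)$ for almost all $x\in V$, then $d\in Z_\beta(U)$ for the open convex set $U:=V+[0,t]d$.
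\end{lemma}

\begin{proof}
Fix $s>0$ and put $G:=\Q s+\Q t$. Since $G$ is countable, for almost all $y\in Y$ the function $f(r):=v^\beta(y+rd)$, $r\in G$, has two properties: it is nondecreasing, and $f(r)=f(r+t)$ whenever $y+rd\in V$.

Take such a point $y$ in $U\cap(U-sd)$. The set $J:=\{r\in\R\mid y+rd\in V\}$ is an open interval, and the interval $J+[0,t]$ contains $0$ and $s$. For each $r\in G\cap J$, the function $f$ is constant on $G\cap(r,r+t)$. These open intervals $(r,r+t)$ cover $J+[0,t]$, and any two of them which meet share a point of $G$. By connectedness, $f(0)=f(s)$. Thus $v^\beta(y)=v^\beta(y+sd)$.
\end{proof}

\begin{proposition}\label{pr:local}
a$)$ A vector $d$ belongs to $I_\ge(\prec')$ if and only if, for every $U\in\cB$,
\begin{equation}\label{e:cond}
d\in Z_\xi(U)\ \Longrightarrow\ d\in M_\xi(U)\qquad\text{for all }\xi<\alpha.
\end{equation}

b$)$ $I_>(\prec')=I_\ge(\prec')\setminus\bigcup_{U\in\cB}Z_\alpha(U)$.
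\end{proposition}

\begin{proof}
a) Necessity is \eqref{e:step}. For sufficiency we prove by induction on $\beta\le\alpha$ that $d\in K_\beta(Y)$. The case $\beta=0$ is trivial. Limit steps follow because a countable union of meager sets is meager.

Suppose that $d\in K_\beta(Y)\setminus K_{\beta+1}(Y)$. Then, for some $t>0$, the set
$$A:=\{x\mid v^\beta(x)=v^\beta(x+td),\ v_\beta(x)>v_\beta(x+td)\}$$
is nonmeager. It has the Baire property, so it is comeager in some $V\in\cB$. Put $U:=V+[0,t]d$. By Lemma \ref{l:tube}, $d\in Z_\beta(U)$. For every $V'\in\cB$ contained in $U$ we get $d\in Z_\beta(V')$, and hence $d\in M_\beta(V')$ by \eqref{e:cond}. Lemma \ref{l:local}\,b) gives $d\in M_\beta(U)$. Since $V\subset U\cap(U-td)$, it follows that $v_\beta(x)\le v_\beta(x+td)$ for almost all $x\in V$. This contradicts the choice of $V$.

b) An improving direction is weakly improving. It lies in no $Z_\alpha(U)$, because $U\cap(U-td)$ is nonmeager for small $t$. Conversely, let $d\in I_\ge(\prec')\setminus I_>(\prec')$. For some $t>0$, the set $\{x\mid v(x)=v(x+td)\}$ is nonmeager, and hence comeager in some $V\in\cB$. By Lemma \ref{l:tube}, $d\in Z_\alpha(V+[0,t]d)\subset Z_\alpha(V)$.
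\end{proof}

\begin{theorem}[linearization]\label{th:lin}
For every Borel weak preference $\prec'$ on a separable Fr\'echet space $Y$ there is a nonempty countable family $\cU\subset\cS(Y)$ such that
$$I_\ge(\prec')=\bigcap_{u\in\cU}\{u\ge0\}\qquad\text{and}\qquad I_>(\prec')=\bigcap_{u\in\cU}\{u>0\}.$$
\end{theorem}

\begin{proof}
By Theorem \ref{th:HMS}, $\prec'$ is defined by a map $v$ as above. Fix $U\in\cB$. For each $\xi<\alpha$ choose, by Lemma \ref{l:closed}\,a), a sequence $\Psi_\xi=(\psi_{\xi,k})_{k\in\N}$ of continuous linear functions which describes $M_\xi(U)$. Let $\Phi$ be the concatenation of the blocks $\Psi_\xi$. Let $\Phi_{\xi,k}$ be obtained from $\Phi$ by inserting a copy of $\psi_{\xi,k}$ immediately before the block $\Psi_\xi$. Denote by $\cU(U)$ the countable family consisting of $u_\Phi$ and all the $u_{\Phi_{\xi,k}}$.

If $d\in Z_\alpha(U)$, then \eqref{e:cond} holds and all members of $\cU(U)$ vanish at $d$.

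If $d\notin Z_\alpha(U)$, let $\Psi_\xi$ be the first block which does not vanish at $d$. Condition \eqref{e:cond} then reduces to $d\in M_\xi(U)$. If it holds, all members of $\cU(U)$ are positive at $d$. If it fails, then $\psi_{\xi,k}(d)<0$ for some $k$, and so $u_{\Phi_{\xi,k}}(d)<0$.

By Proposition \ref{pr:local}, the family $\cU:=\bigcup_{U\in\cB}\cU(U)$ has the required properties.
\end{proof}

In particular, both sets of directions are convex $G_\delta$ cones, whatever the Borel class of $\prec'$.

\section{Countable representations and the length of a lexicographic utility}

\begin{theorem}\label{th:count}
For a compatible partial preference $\prec$ on a separable Fr\'echet space $Y$ the following statements are equivalent:
\begin{itemize}
\item[(i)] $\prec$ is the intersection of countably many Borel weak preferences, not necessarily compatible;
\item[(ii)] $P_\prec=I_>(\prec')$ for some Borel weak preference $\prec'$;
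\item[(iii)] $\prec$ is represented by a countable subfamily of $\cS(Y)$.
\end{itemize}
If they hold, then $P_\prec$ is a $G_\delta$ set and $\widehat{P_\prec}=P_\prec$.
\end{theorem}

\begin{proof}
Let $\prec$ be the intersection of the Borel weak preferences $\prec_n$. Clearly $P_\prec\subset I_>(\prec_n)$ for all $n$. If $d$ lies in every $I_>(\prec_n)$, Baire's theorem gives one point $x$ with $x\prec_nx+d$ for all $n$. Then $x\prec x+d$, so $d\in P_\prec$. Thus $P_\prec=\bigcap_nI_>(\prec_n)$. Now Theorem \ref{th:lin} and Lemma \ref{l:trunc} show that (i) implies (iii). They also show that (ii) implies (iii).

Assume (iii). Statement (i) and the last assertion follow from Proposition \ref{pr:wo} and Theorem \ref{th:hull}. To prove (ii), index the family as $(u_n)_{n\in\mathbb Z}$, with repetitions if necessary. Let $\phi$ be the first member of a continuous cortege generating $u_0$. Then $\phi\neq0$ and $\phi\ge0$ on $P_\prec$. Define $y\prec'z$ to mean that
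$$\lfloor\phi(y)\rfloor<\lfloor\phi(z)\rfloor,\quad\text{or}\quad\lfloor\phi(y)\rfloor=\lfloor\phi(z)\rfloor=n\ \text{ and }\ u_n(z-y)>0.$$
This is a Borel weak preference extending $\prec$, so $P_\prec\subset I_>(\prec')$. Let $d\in I_>(\prec')$ and $n\in\mathbb Z$. For small $t>0$, the points $x$ for which both $\phi(x)$ and $\phi(x+td)$ lie in $(n,n+1)$ form a nonempty open set. Hence $u_n(d)>0$. As $n$ was arbitrary, $d\in P_\prec$.
\end{proof}

\begin{remark}
Countability cannot be omitted from (i) and (iii). Take $P$ and $\psi$ from Example \ref{ex:div}. For $a\in\ell^2$, compare vectors first by the indicator of $a+(P\cup\{0\})$ and then by $\psi$. This gives a Borel weak extension of the preference. If $z\ne y$ and $z-y\notin P$, the extension with $a=y$ puts $z$ below $y$. So the preference is an intersection of Borel weak preferences, although no subfamily of $\cS(\ell^2)$ represents it. Note also that Theorem \ref{th:count} preserves countability only; it does not compare the sizes of finite families.
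\end{remark}

The theorem reduces questions about arbitrary Borel weak preferences to computations with linear functions.

\begin{example}
Let $\cI$ be a proper ideal of subsets of $\N$. On $\ell^2$ consider the Pareto preference which disregards improvements confined to a set in $\cI$:
$$P:=\{y\mid y\ge0,\ \supp y\notin\cI\}.$$
For $S\in\cI$ put $\psi_S(y):=\sum_{n\notin S}2^{-n}y_n$. Let $u_n$ be generated by the $n$th coordinate function followed by $\psi_\varnothing$. The functions $u_n$, together with the $\psi_S$ for $S$ in a cofinal subfamily of $\cI$, represent the preference.

Conversely, let $u\in\cS(\ell^2)$ be positive on $P$. Let $S_u$ be the union of the supports of all $y\ge0$ with $u(y)\le0$. Choose such vectors $y^k$, with $\sum_k\|y^k\|<\infty$, whose supports cover $S_u$. Put $y:=\sum_ky^k$. The first member of the cortege which does not annihilate all the $y^k$, if there is one, is nonpositive at each of them. Hence $u(y)\le0$, and so $S_u=\supp y\in\cI$. If $\cU\subset\cS(\ell^2)$ represents the preference, every member of $\cI$ is contained in some $S_u$ with $u\in\cU$.

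By Theorem \ref{th:count}, the preference is an intersection of countably many Borel weak preferences exactly when $\cI$ has a countable cofinal subfamily. This fails for the ideal of sets of density zero: given such sets $S_k$, choose $n_k\ge2^k$ outside $S_k$ and consider $\{n_k\mid k\in\N\}$.

Without the Borel requirement, countably many step-linear functions suffice for every $\cI$. Indeed, \cite[Theorem 6.2]{Gor} gives a step-linear function which is positive on $P$ and nonpositive on the subspace $\{y\mid\supp y\in\cI\}$. This one function can replace all the $\psi_S$.
\end{example}

We turn from the number of corteges to their length. A \emph{utility of length} $\alpha$ for $\prec$ is a map $v:Y\to\R^\alpha$ such that $y\prec z$ implies $v(y)<v(z)$ lexicographically.

\begin{theorem}\label{th:length}
Let $\prec$ be a compatible partial preference on a separable Fr\'echet space $Y$, and let $\alpha$ be a countable ordinal. The following statements are equivalent:
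\begin{itemize}
\item[(i)] $\prec$ has a utility of length $\alpha$ whose coordinates have the Baire property;
\item[(ii)] $P_\prec^\alpha=\varnothing$;
\item[(iii)] $\prec$ has a utility of length $\alpha$ with continuous coordinates.
\end{itemize}
If $Y$ is a Banach space, they are also equivalent to
\begin{itemize}
\item[(iv)] $\prec$ has a utility of length $\alpha$ with continuous linear coordinates.
\end{itemize}
\end{theorem}

\begin{proof}
Write $P:=P_\prec$. Let $v$ be as in (i), and use the notation of Section 5. Then $P\subset K_\alpha(Y)$ and $P\cap Z_\alpha(Y)=\varnothing$. We show by induction that $P^\xi\subset Z_\xi(Y)$ for all $\xi\le\alpha$. The initial and limit steps are immediate. If $P^\xi\subset Z_\xi(Y)$ with $\xi<\alpha$, then $P^\xi\subset M_\xi(Y)$ by \eqref{e:step}. Since $M_\xi(Y)$ is closed,
$$P^{\xi+1}\subset Z_\xi(Y)\cap M_\xi(Y)\cap(-M_\xi(Y))=Z_{\xi+1}(Y).$$
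For $\xi=\alpha$ we obtain (ii).

Assume (ii). Let $v_\xi$ be the function given by Lemma \ref{l:closed}\,b) for the cone $\cl P^\xi$, with $v_\xi:=0$ if $P^\xi$ is empty. If $p\in P^\xi\setminus P^{\xi+1}$, then \eqref{e:level} gives $v_\eta(x+p)=v_\eta(x)$ for $\eta<\xi$ and $v_\xi(x+p)>v_\xi(x)$. This proves (iii) and, in a Banach space, (iv). Each of these implies (i).
\end{proof}

For $\alpha=1$, the equivalence of (ii) and (iv) is the result of \cite{Kannai,Klee55} recalled in the Introduction. Every countable $\alpha\ge1$ occurs as the least length. Indeed, for the lexicographic cone $P$ in $\ell^2(\alpha)$, the cone $P^\xi$ consists of the positive vectors which vanish below $\xi$.

Statement (iv) does not extend to all Fr\'echet spaces. The cone $\{y\ge0,\ y\ne0\}$ in $\R^\N$ satisfies (ii) with $\alpha=1$, whereas a continuous linear function on $\R^\N$ involves only finitely many coordinates.

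\section{The role of local convexity}

By Theorem \ref{th:ext}, on a Fr\'echet space a Borel weak extension can be replaced by a compatible Borel one. This statement does not mention linear functions, so it might be expected to hold in more general spaces. Among separable F-spaces it holds in no others.

\begin{theorem}\label{th:lc}
For a separable F-space $Y$ the following statements are equivalent:
\begin{itemize}
\item[(i)] $Y$ is locally convex;
\item[(ii)] every compatible partial preference on $Y$ which extends to a Borel weak preference also extends to a Borel compatible weak preference.
\end{itemize}
If (i) fails, there is a counterexample to (ii) which has a continuous real-valued utility.
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is contained in Theorem \ref{th:ext}.

Suppose that $Y$ is not locally convex. By Theorem \ref{th:Kalton}, some continuous linear function $f$ on a closed subspace has no continuous linear extension to $Y$. Let $N:=\ker f$ and choose $e$ with $f(e)=1$. Then $\delta:=\dist(e,N)>0$. Every continuous linear function $\phi$ on $Y$ which vanishes on $N$ also vanishes at $e$, since otherwise $\phi/\phi(e)$ would extend $f$.

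Take a dense sequence $(x_n)$ in $Y$ and numbers $\varepsilon_n>0$ with $\sum_n\|\varepsilon_nx_n\|<\delta/2$. Let $M$ be the closure of the convex cone of all finite sums
$$m=h+\sum_nt_n(e+\varepsilon_nx_n),\qquad h\in N,\quad t_n\ge0.$$
Since $\varepsilon_nx_n\to0$, we have $e\in M$. For a sum $m$ as above, put $\tau:=1+\sum_nt_n$. Then
$$\|e+m\|\ge\Bigl\|\frac{e+m}{\tau}\Bigr\|=\Bigl\|e+\frac h\tau+\sum_n\frac{t_n}{\tau}\,\varepsilon_nx_n\Bigr\|\ge\frac\delta2.$$
Hence $-e\notin M$. The set $P:=M\setminus(-M)$ is an asymmetric convex cone. It contains $M+se$ for all $s>0$, so it is dense in $M$. By Lemma \ref{l:closed}\,b), the preference with positive cone $P$ has a continuous real-valued utility $w$. The relation $w(y)<w(z)$ is a Borel weak extension of it.

Suppose that $H\supset P$ is the positive cone of a Borel compatible weak preference. The proper Borel subspace $Y\setminus(H\cup(-H))$ is meager by Pettis' lemma. Thus $H$ is nonmeager. By the same lemma, $H\supset H+H$ has nonempty interior. Since $H$ is convex and $0\notin H$, the separation theorem, which needs no local convexity here, gives a nonzero continuous linear function $\phi$ with $\phi\ge0$ on $H$.

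Then $\phi\ge0$ on $M$. So $\phi$ vanishes on $N$, and therefore at $e$. It follows that $\phi(x_n)\ge0$ for all $n$. By density $\phi\ge0$ on $Y$, so $\phi=0$, a contradiction.
\end{proof}

\end{document}
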